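# A Cubic Law for the Turning Radius of Nonholonomic Vehicles using Velocity Obstacles among Small Poisson Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how sharply a vehicle can turn when a safety filter keeps its velocity from entering the velocity obstacle of every obstacle within a distance $L$. The obstacles form a planar Poisson field of density $\lambda$ and move at constant velocities. For a constant-speed vehicle among slower point obstacles, we find the exact distribution of a turn, up to an explicit angle, under the least restrictive such filter. Among static obstacles, the filter adds $\lambda L^3/3$ to the mean turning radius, although the unfiltered turn is almost surely collision-free. For isotropic obstacle velocities and $L\to\infty$, it makes a saturated pursuit law circle suitably placed targets arbitrarily many times. Better control cannot remove the cubic growth. If $\lambda L^2$ is large and the safety radius is at most $1/(\lambda L)$, then with high probability every trajectory at this speed that crosses no cone needs a distance of order $\lambda L^3$ to turn around, even with unbounded turning rate and knowledge of the whole field. Among static obstacles of sufficiently small positive radius, this order is attained with probability close to one.

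## I. Introduction

A reactive collision avoidance system must decide at what distance to start responding to an obstacle. Safety arguments favor a long distance, since the vehicle then has time to evade. For small and scattered obstacles this appears to cost little, as almost every heading is safe at any instant.

Control barrier functions (CBFs) [1] enforce safety by making a set forward invariant, and the velocity obstacle (VO) [2] provides a natural set for moving obstacles. Haraldsen, Wiig, Ames and Pettersen [3] combine the two for unicycles with positive speed. Their heading barrier is imposed for every obstacle inside an activation distance, which is required to be sufficiently large. Their guarantee concerns one obstacle, and leaves open how the constraints of several obstacles interact. Related cone barriers are given in [4], [5].

Cone barriers are known to be conservative in clutter. Park, Kim and Panagou [6] attribute this to cones that jointly cover the available directions, and replace them by parabolas. Kashiri and Yazıcıoğlu [7] shift the apex instead. Both prove guarantees for one obstacle and treat many by simulation. Karaman and Frazzoli [8] use percolation to prove limits on flight through Poisson forests. Those limits come from physical collisions and disappear for point obstacles.

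We ask what the activation distance $L$ of [3] costs in maneuverability. A continuous heading that may not enter a cone cannot get to its other side, however thin the cone is. The vehicle therefore behaves as if it carried a rigid needle of length $L$. The Doi–Edwards tube argument for entangled rods [9], tested numerically in the plane in [10], predicts that such a needle rotates by about $1/(\lambda L^2)$ per length traveled. This suggests a turning radius of order $\lambda L^3$.

We prove this law for Poisson obstacles with constant velocities. Theorem 1 solves the turn of the least restrictive filter among slower point obstacles, exactly up to an explicit angle and asymptotically beyond it. Theorem 2 bounds all controllers that cross no cone. It even covers vehicles that can stop, provided the obstacle velocities are not collinear. Theorem 3 attains the order of this bound for small static obstacles. To our knowledge, these are the first matching bounds on the maneuverability lost to cone barriers among many obstacles. The exact law uses the idea behind Mamikon's sweeping-tangent theorem [11], and the resulting motion resembles the swinging-arm algorithm of [12].

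Section II collects the tools, and Section III states the problem. Section IV contains the results and proofs. Section V evaluates the formulas, and Section VI concludes.

## II. Mathematical Framework

We write $\mathbf e(\psi)\triangleq[\cos\psi,\sin\psi]^\top$, $\hat{\mathbf a}\triangleq\mathbf a/\|\mathbf a\|$ and $\mathbf a\times\mathbf b\triangleq a_1b_2-a_2b_1$. The positive constants $c,C$ may change between occurrences.

A CBF filter enforces $\dot h\ge-\alpha(h)$, where $\alpha$ is strictly increasing and $\alpha(0)=0$. Since $h$ then increases wherever it is negative,

$$h(t)\ge\min\{h(t_0),0\},\qquad t\ge t_0.\tag{1}$$

We also use three known results.

**Lemma 1** (*Mecke formula* [13, Ch. 4]). For a Poisson process $\Pi$ with σ-finite intensity $\Lambda$ and measurable $f\ge0$,

$$\mathbb E\sum_{o}f(o,\Pi\setminus o)=\int\mathbb Ef(o,\Pi)\,\Lambda^{n}(do),$$

where the sum is over ordered $n$-tuples of distinct points of $\Pi$.

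**Lemma 2** ([14]). The sum of $n$ independent random vectors in $\mathbb R^2$, each with density at most $B$, has density at most $eB/n$.

**Lemma 3** ([15], [16]). For every $A>0$ and $p_0<1$ there is $p_1<1$ with the following property. Suppose each site of $\mathbb Z^2$ is open with probability at least $p_1$, and sets of sites at sup-distance greater than $A$ are independent. Then, with probability at least $p_0$, an infinite open path with steps $(1,\pm1)$ starts at the origin.

## III. Problem and Motivation

A *trajectory* is a $C^1$ planar curve $\mathbf p$ with bounded velocity $\mathbf v\triangleq\dot{\mathbf p}$, with $\mathbf p(0)=0$ and $\mathbf v(0)$ prescribed. All obstacles have safety radius $R\ge0$ and activation distance $L>R$, denoted $d_{\min,i}$ and $d_{\psi,i}$ in [3].

**Assumption 1.** Obstacle $i$ is at $\mathbf q_i+t\mathbf w_i$ at time $t$. The pairs $(\mathbf q_i,\mathbf w_i)$ form a Poisson process $\Pi$ with intensity $\Lambda\triangleq\lambda\,d\mathbf q\,\nu(d\mathbf w)$, where $\nu$ is a probability measure of bounded support.

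Almost surely, only finitely many obstacles come within range in bounded time. Our main vehicle model is a unicycle that is faster than the obstacles.

**Assumption 2.** The velocity is $\mathbf v=v\,\mathbf e(\psi)$, with $v$ constant and $\psi(0)=0$. Moreover, $\nu$ is supported in $\|\mathbf w\|\le\mu v$ for some $\mu\in[0,1)$.

### A. Control Objectives

The vehicle is to turn left through an angle $\Theta$. With $|\dot\psi|\le r_{\max}$ and no filter, this takes a distance $v\Theta/r_{\max}$. The probability that the unfiltered turn causes a collision tends to zero with $R$. Any delay that persists as $R\to0$ is thus due to the filter.

### B. The Velocity Obstacle

Define the relative position, distance, relative velocity and signed miss distance by

$$\mathbf r_i\triangleq\mathbf q_i+t\mathbf w_i-\mathbf p,\quad d_i\triangleq\|\mathbf r_i\|,\quad\mathbf u_i\triangleq\mathbf v-\mathbf w_i,\quad m_i\triangleq\hat{\mathbf u}_i\times\mathbf r_i .$$

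The obstacle is *approaching* if $\mathbf r_i^\top\mathbf u_i>0$. For $d_i>R$, the velocity lies in the closed VO cone, away from its apex, exactly when the obstacle is approaching and $|m_i|\le R$.

**Definition 1.** A trajectory *crosses* obstacle $i$ if there is a compact time interval throughout which $d_i<L$ and the obstacle is approaching, and on which $m_i$ takes both a value above $R$ and a value below $-R$. It is *$R$-noncrossing* if it crosses no obstacle.

This requirement is weak. It allows the velocity to touch a cone, or to be inside one when an obstacle comes into range. The heading barrier of [3] is $h_i=\delta_i^{\rm vo}-\delta_{\min}$, where $\delta_{\min}\ge0$ and the angular distance $\delta_i^{\rm vo}$ is positive outside the cone and negative in its interior.

**Lemma 4.** Let $R>0$. If each $h_i$ is defined and satisfies $\dot h_i\ge-\alpha(h_i)$ whenever $d_i\le L$, then the trajectory is $R$-noncrossing.

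*Proof.* A crossing contains a time $t_0$ with $|m_i|>R$ and a later time $t$ with $m_i=0$. Then $\delta_i^{\rm vo}(t_0)>0>\delta_i^{\rm vo}(t)$, which contradicts (1). ∎

Likewise, a trajectory is $0$-noncrossing if it stays in any safe set that excludes exact collision courses at distances below $L$. This includes truncated or shifted cones, with $L$ a distance within which they still exclude such courses.

## IV. Turning under Velocity Obstacle Constraints

Sections IV-A to IV-C analyze the least restrictive filter under Assumptions 1 and 2. Section IV-D treats arbitrary controllers, and Section IV-E shows that the resulting bound has the right order.

### A. The Least Restrictive Filter

An obstacle is in *$\eta$-contact* if $d_i\le L$ and $\mathbf r_i$ is within distance $\eta$ of the ray $\{s\mathbf u_i:s\ge0\}$. *Contact* means $0$-contact.

**Definition 2.** An *$\eta$-tight turn* is an $\eta$-noncrossing trajectory with $r_{\max}$-Lipschitz heading, such that $\dot\psi=r_{\max}$ at almost every time without $\eta$-contact. It continues until $\psi$ first reaches $\Theta$. A *tight turn* is a $0$-tight turn.

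A tight turn is the response of the least restrictive filter to a full left command.

**Remark 1.** Consider the heading filter of [3] at constant speed, with $\alpha(h)=\gamma h$ and a command of at least $r_{\max}$. Fix $\eta>0$ and take $R$ and $\delta_{\min}$ small. For obstacles in range but not in $\eta$-contact, $h_i$ is bounded below by a positive constant, and the rates of the cone edges are bounded. Their constraints are therefore slack for large $\gamma$. By Lemma 4, the filter produces an $\eta$-tight turn provided its program remains feasible. We do not prove feasibility for $R>0$.

Let $\mathbf u(\psi,\mathbf w)\triangleq v\mathbf e(\psi)-\mathbf w$ and $\Theta_0\triangleq2\arccos\mu$. Direct computation gives

$$\mathbf u(\psi,\mathbf w)\times\mathbf u(\psi+\theta,\mathbf w)=2v\sin\tfrac\theta2\left(v\cos\tfrac\theta2-\mathbf w^\top\mathbf e(\psi+\tfrac\theta2)\right),\tag{2}$$

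which is positive for $0<\theta<\Theta_0$. Also,

$$J\triangleq\mathbf u\times\partial_\psi\mathbf u=v\left(v-\mathbf w^\top\mathbf e(\psi)\right)>0,\qquad\dot m_i=-\frac{J(\psi,\mathbf w_i)\,\mathbf r_i^\top\mathbf u_i}{\|\mathbf u_i\|^3}\,\dot\psi .\tag{3}$$

A *mark* is a triple $(\psi,\tau,\mathbf w)$ with $0<\psi<\Theta$, $\|\mathbf w\|\le\mu v$ and $0<\tau<L/\|\mathbf u(\psi,\mathbf w)\|$. On the marks we place the measure

$$M\triangleq\lambda\,\tau J(\psi,\mathbf w)\,d\psi\,d\tau\,\nu(d\mathbf w),\tag{4}$$

whose total mass $|M|$ is finite.

An *itinerary* is a finite list of marks with $\psi_1<\dots<\psi_n$. Its trajectory turns at rate $r_{\max}$, except that it holds each heading $\psi_k$ during an interval $[t_k,t_k+\tau_k]$. It ends at time $T=\Theta/r_{\max}+\sum_k\tau_k$. When the heading first equals $\psi$, the vector $\mathbf p(t)-t\mathbf w$ equals

$$\mathbf z(\psi,\mathbf w)\triangleq\frac1{r_{\max}}\int_0^\psi\mathbf u(\phi,\mathbf w)\,d\phi+\sum_{\psi_k<\psi}\tau_k\mathbf u(\psi_k,\mathbf w).\tag{5}$$

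To mark $k$ we associate the obstacle

$$o_k\triangleq\left(\mathbf z(\psi_k,\mathbf w_k)+\tau_k\mathbf u(\psi_k,\mathbf w_k),\ \mathbf w_k\right).\tag{6}$$

It is in contact throughout hold $k$, and the vehicle grazes it at the end of that hold.

Let $S$ be the set of all pairs $(\mathbf q,\mathbf w)$ that are in contact at some time in $[0,T]$. The itinerary is *simple* if each $o_k$ is in contact only during hold $k$. It is *realized* if it is simple and $\Pi\cap S=\{o_1,\dots,o_n\}$.

**Lemma 5.** Every itinerary satisfies $\Lambda(S)\le|M|$. No obstacle is in contact at two times whose headings differ by an amount in $(0,\Theta_0]$. In particular, every itinerary is simple if $\Theta\le\Theta_0$.

*Proof.* For fixed $\mathbf w$, the section of $S$ consists of finitely many segments and the image of

$$(\psi,\tau)\mapsto\mathbf z(\psi,\mathbf w)+\tau\mathbf u(\psi,\mathbf w),\qquad0\le\tau\le L/\|\mathbf u\|.$$

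Between holds, the absolute Jacobian is $\mathbf u\times(\mathbf u/r_{\max}+\tau\partial_\psi\mathbf u)=\tau J$. The area formula gives the first claim.

Suppose an obstacle is in contact at times $t<t'$. Since $\dot{\mathbf r}_i=-\mathbf u_i$, there are $s,s'\ge0$ with

$$s\,\mathbf u_i(t)=s'\mathbf u_i(t')+\int_t^{t'}\mathbf u_i .$$

Take the cross product of $\mathbf u_i(t)$ with both sides. The left side vanishes. By (2), the right side is positive if $0<\psi(t')-\psi(t)\le\Theta_0$. ∎

**Lemma 6.** At most one itinerary is realized. If one is, its trajectory is the unique tight turn, and any sequence of $\eta$-tight turns with $\eta\to0$ converges to it, in duration and uniformly in position and heading.

*Proof.* The trajectory of a realized itinerary turns at full rate when there is no contact. A crossing requires a contact, and so involves some $o_k$ during its hold. But $m_k$ then stays zero until the obstacle stops approaching. Hence the trajectory is tight.

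Suppose another tight trajectory agrees with it up to a time $t^*<T$. Contact is a closed condition, so only obstacles in contact at $t^*$ can be in contact shortly afterwards. There are three cases.

- If $t^*$ is in no hold, both trajectories continue at full rate.
- If $t^*=t_k+\tau_k$, then $o_k$ is receding just after $t^*$, and again both continue at full rate.
- If $t^*\in[t_k,t_k+\tau_k)$, then $m_k>0$ just before $t_k$, by (3). Noncrossing gives $m_k\ge0$ just after $t^*$. Wherever $m_k>0$ there is no contact, and so $\dot m_k<0$. Since $m_k(t^*)=0$, it follows that $m_k$ stays zero. By (3), both trajectories hold their heading.

Thus they agree up to $T$. The trajectory determines the holds, and the unique obstacle in contact during hold $k$ determines $\mathbf w_k$. So the realized itinerary is unique.

Now take $\eta_j$-tight turns of durations $T_j\le\infty$, with $\eta_j\to0$. By the Arzelà–Ascoli theorem, every subsequence has a further one along which $\min\{T_j,T+1\}\to T'$ and the headings, extended by constants, converge uniformly on $[0,T+1]$. The limit is $0$-noncrossing on $[0,T')$, because Definition 1 uses strict inequalities. Near a time at which the limit has no contact, the $j$th turn has no $\eta_j$-contact for large $j$. The limit is therefore tight on $[0,T')$, and follows the itinerary.

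If $T'<T$, the limit reaches $\Theta$ too early. If $T'>T$, it exceeds $\Theta$, since there is no contact at time $T$. Both are impossible, so $T'=T$. ∎

### B. The Turning Radius

Let $Q$ be the law of the Poisson process with intensity $M$, listed as an itinerary. Define the positive continuous function

$$g(\psi)\triangleq\frac13\int\frac{v^2\left(v-\mathbf w^\top\mathbf e(\psi)\right)}{\|v\mathbf e(\psi)-\mathbf w\|^3}\,\nu(d\mathbf w).\tag{7}$$

For static obstacles, $g=1/3$ and $\Theta_0=\pi$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\Theta\le\Theta_0$, then almost surely an itinerary is realized, and its law is $Q$. The length of the tight turn is $v\Theta/r_{\max}$ plus a compound Poisson variable. Its mean is $\int_0^\Theta\rho(\psi)\,d\psi$, where

$$\boxed{\ \rho(\psi)=\frac v{r_{\max}}+\lambda L^3g(\psi).\ }\tag{8}$$

(b) Fix any $\Theta>0$, and let $L\to\infty$ with the other parameters fixed. With probability tending to one an itinerary is realized, and its total variation distance from $Q$ tends to zero. Moreover, in probability,

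$$\max_{t\le T}\left\|\frac{\mathbf p(t)}{\lambda L^3}-\int_0^{\psi(t)}g(\phi)\,\mathbf e(\phi)\,d\phi\right\|\to0.\tag{9}$$

*Proof.* The map from simple itineraries to tuples $(o_1,\dots,o_n)$ is injective, by Lemma 6 applied to the configuration $\{o_1,\dots,o_n\}$. For fixed velocities $\mathbf w_k$, its Jacobian matrix is block triangular by (5) and (6). The diagonal blocks have absolute determinants $\tau_kJ(\psi_k,\mathbf w_k)$. Thus $\Lambda^n$ pulls back to $M^n$.

Since at most one itinerary is realized, Lemma 1 gives, for each measurable set $\mathcal A$ of itineraries,

$$\mathbb P(\text{a member of }\mathcal A\text{ is realized})=\sum_{n\ge0}\int_{\mathcal A\cap\text{simple}}e^{-\Lambda(S)}\,dM^n\ge Q(\mathcal A)-\varepsilon,\tag{10}$$

where $\varepsilon\triangleq Q(\text{not simple})$. The inequality uses Lemma 5 and the fact that $Q$ has density $e^{-|M|}$ on ordered lists. Applying (10) also to the complement of $\mathcal A$ shows that the probability is within $\varepsilon$ of $Q(\mathcal A)$.

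In case (a), $\varepsilon=0$ by Lemma 5. Integrating $v\tau$ against (4) gives (8).

For (b), we work under $Q$, in units where $L=v=1$. The density becomes $N\triangleq\lambda L^2\to\infty$, and the integral term in (5) tends to zero. The sum in (5) is affine in $\mathbf w$, and has independent increments, bounded jumps and variance $O(N)$. Kolmogorov's maximal inequality gives

$$\frac{\mathbf z(\psi,\mathbf w)}N\to\boldsymbol\zeta(\psi,\mathbf w)\triangleq\int_0^\psi g(\phi)\,\mathbf u(\phi,\mathbf w)\,d\phi\tag{11}$$

in probability, uniformly in $\psi\le\Theta$ and $\|\mathbf w\|\le\mu$. The displacement during one hold is $O(1)$, so $\mathbf w=0$ gives (9) under $Q$. It remains to show that $\varepsilon\to0$.

Divide $[0,\Theta]$ into intervals of equal length $\vartheta<\Theta_0/4$. By Lemma 5, a nonsimple itinerary has intervals $I,I'$, at least $\Theta_0/2$ apart, such that some $o_k$ with $\psi_k\in I$ is in contact at a heading in $I'$. The values of $\mathbf p(t)-t\mathbf w_k$ at two contact times differ by at most $2$. By (11), outside an event of vanishing probability, this forces

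$$\mathbf w_k\in W_{II'}\triangleq\{\mathbf w:\operatorname{dist}(\boldsymbol\zeta(I,\mathbf w),\boldsymbol\zeta(I',\mathbf w))\le\vartheta\}.$$

Choose an open interval $G$ of length $\Theta_0/2$ between $I$ and $I'$. Condition on the marks outside $G$ and on the number $n$ of marks in $G$. With probability tending to one, $n\ge cN$. For a given mark $k$ in $I$, contact at a heading in $I'$ requires the vector

$$\mathbf D\triangleq\sum_{\psi_j\in G}\tau_j\mathbf u(\psi_j,\mathbf w_k)$$

to lie in a set determined by the conditioning. That set is congruent to the section swept during $I'$, so its area is at most $C\vartheta$, as in Lemma 5.

Taken in random order, the $n$ pairs $(\psi_j,\tau_j)$ are independent with density at most $C\tau$. By (2) and (3), the map $(\psi,\tau)\mapsto\tau\mathbf u(\psi,\mathbf w_k)$ is injective on $G\times(0,\infty)$, with absolute Jacobian at least $(1-\mu)\tau$. Each summand of $\mathbf D$ therefore has density at most $C$. By Lemma 2, the conditional probability of contact is at most $C\vartheta/N$ when $n\ge cN$.

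The expected number of marks in $I$ with velocity in $W_{II'}$ is at most $CN\vartheta\,\nu(W_{II'})$. Consequently,

$$\limsup_{L\to\infty}\varepsilon\le C\sum_{I,I'}\vartheta^2\nu(W_{II'})\le C\iiint\mathbf 1\{\|\boldsymbol\zeta(\psi,\mathbf w)-\boldsymbol\zeta(\psi',\mathbf w)\|\le C\vartheta\}\,d\psi\,d\psi'\,\nu(d\mathbf w),$$

with $C$ independent of $\vartheta$. Each curve $\boldsymbol\zeta(\cdot,\mathbf w)$ has nonvanishing derivative, so it takes each value only finitely often on $[0,\Theta]$. The integral thus tends to zero as $\vartheta\to0$. ∎

### C. Pursuit of a Target

The nominal law of [3] is $r_{\rm d}=K_r(\psi_{\rm d}-\psi)$, where $\psi_{\rm d}$ is the bearing of the target and the difference is taken in $(-\pi,\pi]$. While $r_{\rm d}\ge r_{\max}$, this law followed by the least restrictive filter produces the tight turn.

**Corollary 1.** Let Assumptions 1 and 2 hold with $\nu$ rotation invariant, so that $\rho_L\triangleq\lambda L^3g$ does not depend on $\psi$. Suppose $r_{\max}/K_r<\pi/2$. Fix $0\le\beta<\cos(r_{\max}/K_r)$ and an integer $n\ge1$. With probability tending to one as $L\to\infty$, the following holds for every target within $\beta\rho_L$ of $[0,\rho_L]^\top$. The filtered vehicle completes $n$ full turns while staying at least $(1-\beta)\rho_L/2$ from the target.

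*Proof.* Apply (9) with $\Theta=2\pi n$. The position is $\rho_L[\sin\psi,1-\cos\psi]^\top+o(\rho_L)$, which gives the distance bound. Seen from the limiting circle, the target is within an angle $\arcsin\beta$ of the center, and the center is directly to the left. Hence

$$\arccos\beta-o(1)\le\psi_{\rm d}-\psi\le\pi-\arccos\beta+o(1).$$

Since $\arccos\beta>r_{\max}/K_r$, the command stays saturated throughout. ∎

In relation to the filter of Remark 1, the limit $\eta\to0$ is taken here before $L\to\infty$.

### D. Limits for Arbitrary Controllers

A planner could swing wide, oscillate, or steer toward unusually empty regions. We now show that such strategies gain at most a constant factor. We drop all input bounds and replace Assumption 2 by a weaker condition.

**Assumption 3.** The vehicle velocity stays in a set $\mathcal V$. Both $\mathcal V$ and the support of $\nu$ lie in the disk of radius $\bar v$ about the origin. There is $\sigma\in(0,1]$ such that, for any two distinct points of $\mathcal V$ at most $\sigma\bar v$ apart, the velocities at distance at least $\sigma\bar v$ from the line through them have $\nu$-measure at least $\sigma$.

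Two cases are of interest.

- Assumption 2 implies Assumption 3, with $\mathcal V$ the circle of radius $\bar v=v$ and $\sigma=(1-\mu)/2$. Indeed, the lines in question are at least $(1-\sigma/2)v$ from the origin.
- If $\nu$ is not concentrated on a line, then $\mathcal V$ may be the entire disk. Write the least eigenvalue of the covariance of $\nu$ as $5\sigma\bar v^2$. The distance to a line meeting the disk is at most $2\bar v$ and has mean square at least $5\sigma\bar v^2$. It is therefore at least $\sigma\bar v$ with probability at least $(5\sigma-\sigma^2)/4\ge\sigma$.

In the second case the vehicle may be holonomic, may stop, and may be slower than the obstacles.

For the proofs, choose units with $L=\bar v=1$, and set

$$N\triangleq\lambda L^2,\qquad\epsilon\triangleq1/N,\qquad t_{\rm w}\triangleq\sigma/32,\qquad b\triangleq R+4\epsilon/\sigma.$$

Take a time $t_0$, a point $\mathbf P$, and $\mathbf V_0,\mathbf V_1\in\mathcal V$ with $\omega\triangleq\|\mathbf V_1-\mathbf V_0\|\le\sigma/4$. Consider the $\mathbf w$ in the unit disk at distance at least $\sigma$ from the line through $\mathbf V_0,\mathbf V_1$. Put $\mathbf U_j\triangleq\mathbf V_j-\mathbf w$, and let $\mathbf n$ be the unit normal to $\mathbf U_0$ on the side of $\mathbf U_1$. Let $E$ be the set of pairs $(\mathbf q,\mathbf w)$, with such $\mathbf w$, for which

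$$\mathbf q+t_0\mathbf w-\mathbf P=\ell\,\hat{\mathbf U}_0+y\,\mathbf n,\qquad\tfrac12\le\ell\le\tfrac34,\quad b<y<\tfrac{\sigma\omega}{16}-b.$$

If $\omega=0$, let $E$ be empty. By Assumption 3,

$$\Lambda(E)\ge\frac{N\sigma}4\left(\frac{\sigma\omega}{16}-2b\right).\tag{12}$$

**Lemma 7.** Let $t_1\in[t_0,t_0+t_{\rm w}]$. Suppose that $\mathbf p(t_0),\mathbf v(t_0),\mathbf v(t_1)$ are within $\epsilon$ of $\mathbf P,\mathbf V_0,\mathbf V_1$, respectively, and that $\|\mathbf v(t)-\mathbf v(t_0)\|$ attains its maximum over $[t_0,t_1]$ at $t_1$. Then the trajectory crosses every obstacle in $E$.

*Proof.* Take an obstacle $i$ in $E$. As $E$ is nonempty, $\epsilon\le\omega/128$. We have $\sigma\le\|\mathbf U_j\|\le2$ and $|\mathbf U_0\times\mathbf U_1|\ge\sigma\omega$. After a reflection, we may assume $\hat{\mathbf U}_0\times\hat{\mathbf U}_1\ge\sigma\omega/4$.

On $[t_0,t_1]$ we have $\|\mathbf u_i-\mathbf U_0\|\le\omega+3\epsilon\le\sigma/2$. Integration gives

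$$\mathbf r_i(t)=\ell(t)\hat{\mathbf U}_0+y\mathbf n+\mathbf f(t),\qquad\tfrac7{16}\le\ell(t)\le\tfrac34,$$

where $\|\mathbf f(t_0)\|\le\epsilon$ and $\|\mathbf f(t)\|\le2\epsilon+\sigma\omega/32$. Thus $y+\|\mathbf f\|<1/16$ and $d_i<1$. Both $\mathbf r_i$ and $\mathbf u_i$ are within an angle $\pi/6$ of $\mathbf U_0$, so the obstacle is approaching.

Finally, $\|\hat{\mathbf u}_i(t_j)-\hat{\mathbf U}_j\|\le2\epsilon/\sigma$ for $j=0,1$. Hence $m_i(t_0)\ge y-4\epsilon/\sigma>R$, whereas

$$m_i(t_1)\le y-\frac{7\sigma\omega}{64}+\frac{\sigma\omega}{32}+\frac{4\epsilon}\sigma<-R.\qquad∎$$

**Theorem 2.** Let Assumptions 1 and 3 hold. There is a constant $C_\sigma$, depending only on $\sigma$, with the following property. For every $\xi>0$, outside an event of probability at most $e^{-\xi}$, all $R$-noncrossing trajectories satisfy

$$\|\mathbf v(t)-\mathbf v(0)\|\le\frac{C_\sigma\bar v}{\lambda L^2}\left[(1+\lambda RL)\left(1+\frac{\bar vt}L\right)+\xi\right],\qquad\forall t\ge0.\tag{13}$$

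*Proof.* We use a Peierls-type count, with all constants depending only on $\sigma$. Fix an integer $K\ge1$ and $0<a\le\sigma/8$. Let $\mathcal T$ be the deterministic set of trajectories on $[0,Kt_{\rm w}]$ with velocities in $\mathcal V$ and

$$\max_t\|\mathbf v(t)-\mathbf v(0)\|=\|\mathbf v(Kt_{\rm w})-\mathbf v(0)\|=a.$$

Suppose a noncrossing trajectory changes its velocity by $a$ before or at time $Kt_{\rm w}$. Freeze its velocity at the first such time. Miss distances are constant afterwards, so this gives a noncrossing member of $\mathcal T$.

*Coding.* For a member of $\mathcal T$ and $0\le k<K$, put $t_k\triangleq kt_{\rm w}$. Let $\omega_k\le\sigma/4$ be the maximum of $\|\mathbf v(t)-\mathbf v(t_k)\|$ on $[t_k,t_k+t_{\rm w}]$, first attained at $t_k^*$. Put $n_k\triangleq\lfloor N\omega_k\rfloor$, so that

$$\textstyle\sum_kn_k\ge Na-K.\tag{14}$$

Tile the plane by squares of diameter $\epsilon$. The *code* of the trajectory lists the integers $n_k$ and the squares containing $\mathbf p(t_k)$, $\mathbf v(t_k)$ and $\mathbf v(t_k^*)$.

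Given $n_k$ and the squares of $\mathbf p(t_k)$ and $\mathbf v(t_k)$, each of $\mathbf v(t_k^*)$, $\mathbf v(t_{k+1})$ and $\mathbf p(t_{k+1})$ lies in a known disk of radius $(n_k+3)\epsilon$. The initial state is fixed. Hence at most $\prod_kC(n_k+1)^6$ codes share a given sequence $(n_k)$.

*Empty regions.* For each code, choose a representative in $\mathcal T$, independently of $\Pi$. Let $E_k$ be the set $E$ built from its values $t_k,\mathbf p(t_k),\mathbf v(t_k),\mathbf v(t_k^*)$. By Lemma 7, a noncrossing member with this code can exist only if $\Pi$ misses $\bigcup_kE_k$.

An obstacle in $E_j\cap E_k$ is within distance $1$ of the representative at both $t_j$ and $t_k$. Its relative velocity has norm at least $\sigma$ at $t_k$ and varies by at most $\sigma/4$. The component along its direction at $t_k$ is therefore always at least $3\sigma/4$, which gives $|j-k|\,t_{\rm w}\le8/(3\sigma)$. So the sets $E_k$ have bounded overlap, and (12) yields

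$$\textstyle\Lambda\left(\bigcup_kE_k\right)\ge2c_1\sum_kn_k-CK(1+NR)$$

for a constant $c_1>0$.

*Summation.* By (14), the probability that $\Pi$ misses this union for at least one code is at most

$$e^{CK(1+NR)-c_1(Na-K)}\Big(\sum_{n\ge0}C(n+1)^6e^{-c_1n}\Big)^K\le e^{C_1K(1+NR)-c_1Na}.$$

Set $a_K\triangleq[(C_1+1)K(1+NR)+\xi]/(c_1N)$. For each $K$ with $a_K\le\sigma/8$, the bound at $a=a_K$ is at most $e^{-K-\xi}$. These probabilities sum to less than $e^{-\xi}$.

Outside these events, take any $t$ and put $K=\lfloor t/t_{\rm w}\rfloor+1$. If $a_K\le\sigma/8$, the velocity change is less than $a_K$. Otherwise it is at most $2\le16a_K/\sigma$. Restoring the units gives (13). ∎

Under Assumption 2, take $\xi=\lambda L^2/(2C_\sigma)$. With probability at least $1-e^{-\xi}$, every $R$-noncrossing trajectory that turns by $60^\circ$ has length at least

$$\frac{\lambda L^3}{2C_\sigma(1+\lambda RL)}-L.\tag{15}$$

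This includes every U-turn and every path to a point astern. For $\lambda RL\le1$ and large $\lambda L^2$, the bound has order $\lambda L^3$.

**Remark 2.** Among static obstacles, crossing depends only on the path. Then (15) holds for every positive speed profile, so the speed adjustments of [3] cannot help. Our constant $C_\sigma$ is very large. Theorem 2 fixes the order of growth, while (8) is the formula for numerical use.

### E. Obstacles of Positive Radius

A tight turn grazes obstacle centers. The next result attains the same order with positive clearance, using a path planned with knowledge of the field.

**Theorem 3.** For every $p_0<1$ there are $c_0,C_0>0$ with the following property. Let Assumption 1 hold with static obstacles, and suppose

$$\lambda L^2\ge1,\qquad\lambda L^3\ge v/r_{\max},\qquad\lambda RL\le c_0.$$

With probability at least $p_0$, there is a turn through $\pi$ at speed $v$, with $|\dot\psi|\le r_{\max}$ and length at most $C_0\lambda L^3$, during which no obstacle is in $R$-contact. In particular, it is collision-free and stays outside the VO of every obstacle in range.

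*Proof.* Take $L=1$ and $\kappa\triangleq c_0/N$, so that $R\le\kappa\le c_0$. Give the point

$$[0,1/\kappa]^\top+(1/\kappa+\kappa y)\,[\sin\kappa x,\,-\cos\kappa x]^\top$$

the coordinates $(x,y)$. Put $K\triangleq\lceil\pi/\kappa\rceil$. Consider lattice paths with $K$ steps from the origin, and interpolate each step from $(k,j)$ to $(k+1,j\pm1)$ by $y=j\pm\sin^2(\pi(x-k)/2)$.

Here $|y|\le K$, and $y',y''$ are bounded. As a function of $x$, the resulting $C^1$ plane curve has tangential speed $1+O(\kappa)$, radial speed $O(\kappa)$ and curvature $O(\kappa)$. For small $c_0$, its length is at most $2K$ and its curvature is at most $1/N$, which respects the turning limit. Its heading at $x=K$ is $\kappa K\ge\pi$.

During the step from $(k,j)$, consider the forward tangent segment of unit length. Along it, the polar radius and angle change by $O(\kappa)$. Its closed $R$-neighborhood therefore lies in the box $|x-k|\le A$, $|y-j|\le A$, for an absolute constant $A$. Any obstacle in $R$-contact has its center in that neighborhood.

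Call a site with $|j|\le k\le K$ open if its box contains no obstacle center, and declare all other sites open. For small $c_0$, each box has area at most $8A^2\kappa$, so each site is open with probability at least $1-8A^2c_0$. Sites more than $2A$ apart in sup-distance have disjoint boxes. For small $c_0$, Lemma 3 supplies an open path with probability at least $p_0$. ∎

A turn without $R$-contact is $0$-noncrossing. By (15), the shortest such U-turn therefore has length between $c\lambda L^3-L$ and $C_0\lambda L^3$, with probability at least $p_0-e^{-c\lambda L^2}$.

## V. Numerical Examples

The values below are evaluations of (8), and no simulation is involved. We take $v=0.7$ m/s and $r_{\max}=0.5$ rad/s from [3], so the unfiltered turning radius is $1.4$ m. We place one point obstacle per $1000$ m².

For obstacles of speed $\mu v$ with uniformly distributed courses, (7) gives

$$g=\frac{2\,\mathrm E(\mu)}{3\pi(1-\mu^2)},$$

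where $\mathrm E$ is the complete elliptic integral of the second kind with modulus $\mu$.

| Activation distance $L$ | 20 m | 40 m | 80 m | 160 m |
|---|---|---|---|---|
| $\rho$, static obstacles | 4.1 m | 22.7 m | 172 m | 1367 m |
| $\rho$, $\mu=1/2$ | 4.7 m | 28.0 m | 214 m | 1702 m |

The first scenario of [3] uses $L=40$ m, with fewer and much larger obstacles. Among static point obstacles, the filter at most doubles the mean turning radius exactly when

$$L\le\left(\frac{3v}{\lambda r_{\max}}\right)^{1/3},$$

which here is about $16$ m. Maneuverability thus places an upper bound on the activation distance, alongside the lower bound needed for safety.

## VI. Conclusions and Future Work

Velocity obstacle barriers restrict a vehicle even when the cones cover almost no headings, because the cones cannot be crossed. Among slower Poisson point obstacles with constant velocities, the least restrictive filter adds an explicit multiple of $\lambda L^3$ to the turning radius. For small obstacles and large $\lambda L^2$, no noncrossing controller improves this order. Avoiding the loss requires a shorter activation distance, or permission to sweep through the cones of distant obstacles.

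We have not determined the best constant over all controllers or the exact law at finite barrier gain. It also remains open whether the circling in Corollary 1 typically continues forever.
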